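\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{{\vec\pi}}
\newcommand{\vs}{{\vec\sigma}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\KLmax}{D_{\mathrm{KL}}^{\max}}

\title{A Short Convergence Proof for $\alpha$-fair\\ Heterogeneous Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\alpha$-fair objective lets cooperating agents trade total return against an even distribution of returns, at the price of being nonlinear in those returns. Xu, Lemlouma, Bonnin and Braud designed a sequential trust region algorithm for this objective. Their main theorem says that the objective improves monotonically and converges, and that every limit point of the policies is a Nash equilibrium. Their argument takes more than a dozen auxiliary results, and its last step uses an inequality that is false in general. We prove the theorem, for the same algorithm and the same penalty constant, from two short lemmas. An iteration is one sweep of coordinate ascent on a single function. Half of the prescribed penalty pays for the approximation error, and the other half forces the steps to vanish near any non-equilibrium limit point. The proof also shows that the update order need not be random, unless the fairness parameter and the discount factor are both zero.
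\end{abstract}

\section{Introduction}

A team of learning agents can collect a large total reward while leaving some of its members with almost nothing. The $\alpha$-fair welfare \cite{mo} discourages such outcomes by passing each agent's return through a concave utility. Xu, Lemlouma, Bonnin and Braud \cite{xu} adapted Heterogeneous-Agent Trust Region Learning (HATRL, \cite{kuba,zhong}) to this welfare. Their main result \cite[Theorem 3.5]{xu} is that the new algorithm, Fair HATRL, keeps the guarantees of HATRL: monotonic improvement, convergence of the objective, and Nash limit points.

Earlier arguments for guarantees of this kind fall into three families: trust region analysis, block coordinate methods and gradient domination. Trust region analysis starts from the performance difference identity \cite{kakade} and controls the change in the state distribution, either by coupling \cite{trpo} or by a resolvent identity \cite{trpo,achiam}. For a common reward, Kuba et al.\ \cite{kuba} add an advantage decomposition, let every agent go first with positive probability, and test limit points by perturbing a policy at one state; see \cite{haml,zhong} for generalizations. The argument in \cite{xu}, the only one we know for Fair HATRL, follows this route. Le and Ta \cite{le} allow a fixed order, but for a common reward and a different update rule. In block coordinate methods, one passes to the limit in the inequality that defines each update \cite{bsum}, and a proximal term can be used to make the steps vanish \cite{grippo}. The cyclic theorem of \cite{bsum} does not apply here directly, since it rebuilds the surrogate after each block and assumes uniqueness of the updates. Finally, gradient domination \cite{agarwal,leonardos} turns stationarity into a best-response property. Barakat, Panageas and Varvitsiotis \cite{barakat} extend it to games with concave utilities by linearizing the utility, and apply it to simultaneous policy gradient.

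We borrow the performance difference and resolvent identities, the one-state perturbation, the first-mover idea, the limiting argument and the linearization from these works. Our contribution is a short way of combining them. We first rewrite Fair HATRL as coordinate ascent on one function, which removes the decomposition lemmas. We then prove a two-sided bound on the change of the objective. Its lower side leaves half of the penalty unused, and its upper side replaces the false inequality of \cite{xu}. The theorem follows by taking one limit, for arbitrary update orders outside one degenerate case, where a few more lines handle random orders. Beyond elementary analysis and probability, the only result used without proof is Pinsker's inequality.

\section{Preliminaries}

This section recalls the game, the objective and the algorithm of \cite{xu}.

\subsection{Notations}

Measures on states are row vectors and functions on states are column vectors, so $df=\sum_s d(s)f(s)$. We write $\|f\|=\max_s|f(s)|$. Arrows mark joint actions and joint policies, and $(\tau,\vp^{-i})$ is $\vp$ with the policy of agent $i$ replaced by $\tau$. Logarithms are natural, and $\KLmax(\pi^i,\sigma^i)=\max_s\KL(\pi^i(\cdot|s)\,\|\,\sigma^i(\cdot|s))$.

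\subsection{Markov Games and Fair Objective}

There are $n$ agents with finite action sets $\mathcal A_i$, a finite state space, a transition kernel $P$, rewards $r_j(s,\vec a)\ge0$ and a discount factor $\gamma\in[0,1)$. States are \emph{contextualized}: $s=(x,c)$, where $x$ is the state of the environment and the context $c$ records its initial value. Thus the initial distribution $\rho_0$ is supported on states $(c,c)$, and no transition changes $c$. Agents act independently: $\vp(\vec a|s)=\prod_i\pi^i(a^i|s)$. We keep the standing assumption of \cite{kuba,xu}.

\begin{assumption}\label{as:soft}
For a fixed $\eta>0$, the policy space $\Pi^i$ consists of the policies with $\pi^i(a^i|s)\ge\eta$ for all $s$ and $a^i$. The compact set $\Pi=\prod_i\Pi^i$ is nonempty.
\end{assumption}

Let $P_\vp$ and $r_j^\vp$ be the transition matrix and reward vector obtained by averaging over $\vec a\sim\vp(\cdot|s)$. The resolvent, the unnormalized state distribution, the values and the advantages are
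\begin{gather*}
G_\vp=(\mathrm{Id}-\gamma P_\vp)^{-1}=\sum_{t\ge0}\gamma^tP_\vp^t,\qquad d_\vp=\rho_0G_\vp,\qquad V_j^\vp=G_\vp\, r_j^\vp,\\
Q_j^\vp(s,\vec a)=r_j(s,\vec a)+\gamma\sum_{s'}P(s'|s,\vec a)V_j^\vp(s'),\qquad A_j^\vp(s,\vec a)=Q_j^\vp(s,\vec a)-V_j^\vp(s).
\end{gather*}
Fix $\alpha\ge0$ and $\nu>0$. Put $U_\alpha(y)=y^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and $U_1=\log$. The fair objective is
\[
J(\vp)=\sum_s\rho_0(s)\sum_{j=1}^nU_\alpha\bigl(\nu+V_j^\vp(s)\bigr).
\]

\subsection{Fair HATRL}

At a state $s=(x,c)$, agent $j$ receives the weight $w_j^\vp(s)=(\nu+V_j^\vp(c,c))^{-\alpha}$. The mean fair advantage of a joint policy $\vs$ over $\vp$, and the surrogate function, are
\[
g_{\vp,\vs}(s)=\sum_{\vec a}\vs(\vec a|s)\sum_jw_j^\vp(s)A_j^\vp(s,\vec a),
\qquad
\mathcal L_\vp(\vs)=d_\vp\,g_{\vp,\vs}.
\]
The penalty constant is
\begin{equation}\label{eq:C}
C_\vp=\frac{4n}{(1-\gamma)^2}\left(\frac{\alpha\,\omega_\vp^2}{\nu^{1+\alpha}}+\frac{\gamma\,\omega_\vp}{\nu^\alpha}\right),
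\qquad \omega_\vp=\max_{j,s,\vec a}|A_j^\vp(s,\vec a)|.
\end{equation}
Given an order $i_1,\dots,i_n$ of the agents, let $I_m=\{i_1,\dots,i_m\}$. Let $Q_j^{\vp,I_m}$ be $Q_j^\vp$ with the actions outside $I_m$ averaged under $\vp$. The local surrogate of agent $i_m$ is
\begin{equation}\label{eq:local}
\mathcal L_\vp^{I_m}(\vs^{I_{m-1}},\sigma^{i_m})=\sum_{s,j}d_\vp(s)\,w_j^\vp(s)\,
\E_{\vec a\sim\vs(\cdot|s)}\Bigl[Q_j^{\vp,I_m}(s,\vec a^{I_m})-Q_j^{\vp,I_{m-1}}(s,\vec a^{I_{m-1}})\Bigr].
\end{equation}

\begin{algorithm}[H]
\caption{Fair HATRL \cite[Algorithm 1]{xu}}\label{alg}
\begin{algorithmic}[1]
\State Start from any $\vp_0\in\Pi$.
\For{$k=0,1,\dots$}
  \State Choose an order $i_1,\dots,i_n$ (at random in \cite{xu}).
  \For{$m=1,\dots,n$}
    \State Choose $\pi_{k+1}^{i_m}\in\arg\max_{\tau\in\Pi^{i_m}}\bigl[\mathcal L_{\vp_k}^{I_m}(\vp_{k+1}^{I_{m-1}},\tau)-C_{\vp_k}\KLmax(\pi_k^{i_m},\tau)\bigr]$.
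  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{xu} prints $\epsilon$ for $\nu$ and $\KL$ for $\KLmax$. We follow the form used in Lemmas 3.1 and 3.3 of that paper and in the proof of its theorem.

\section{Heterogeneous Trust Region Learning as Coordinate Ascent}

We first identify the function that an iteration climbs and compare it with $J$. We then deduce the convergence theorem.

\subsection{One surrogate for all agents}

\begin{definition}
For $\vp,\vs\in\Pi$, let
\[
K(\vp,\vs)=\sum_{i=1}^n\KLmax(\pi^i,\sigma^i),\qquad F_\vp(\vs)=\mathcal L_\vp(\vs)-C_\vp K(\vp,\vs).
\]
\end{definition}

Subtracting $V_j^\vp(s)$ from both terms in the bracket of \eqref{eq:local} gives
\begin{equation}\label{eq:diff}
\mathcal L_\vp^{I_m}(\vs^{I_{m-1}},\sigma^{i_m})=\mathcal L_\vp(\vs^{I_m},\vp^{-I_m})-\mathcal L_\vp(\vs^{I_{m-1}},\vp^{-I_{m-1}}).
\end{equation}
Neither the last term nor the penalties of the other agents depend on $\sigma^{i_m}$. So iteration $k$ has a simple description: \emph{starting from $\vp_k$, each agent in turn maximizes $F_{\vp_k}$ over its own policy, with the other policies held at their latest values.}

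The following lemma is the only estimate on $J$ that we need.

\begin{lemma}\label{lem:bound}
For all $\vp,\vs\in\Pi$,
\[
F_\vp(\vs)+\tfrac12C_\vp K(\vp,\vs)\;\le\;J(\vs)-J(\vp)\;\le\;d_\vs\,g_{\vp,\vs}.
\]
\end{lemma}

The proof is in Appendix \ref{app:bound}. The term $\frac12C_\vp K$ is the unused half of the penalty: when $C_\vp$ is not small, an iteration that gains little cannot move far. The upper bound uses the state distribution of the \emph{new} policy. It fails with $d_\vp$ in place of $d_\vs$ (Section \ref{sec:disc}).

\subsection{Theoretical analysis}

\begin{definition}[Nash equilibrium]
We call $\vp\in\Pi$ a Nash equilibrium if $J(\tau,\vp^{-i})\le J(\vp)$ for all agents $i$ and all $\tau\in\Pi^i$.
\end{definition}

The penalty never hides a failure of this condition.

\begin{lemma}\label{lem:test}
If $\vp\in\Pi$ is not a Nash equilibrium, then $\omega_\vp>0$, and $F_\vp(\tau,\vp^{-i})>0$ for some agent $i$ and some $\tau\in\Pi^i$.
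\end{lemma}

The proof is in Appendix \ref{app:test}. A profitable deviation has positive mean fair advantage at some visited state. A step of size $t$ towards it at that state gains a multiple of $t$ and costs $O(t^2)$. We can now state the theorem.

\begin{theorem}\label{thm}
Under Assumption \ref{as:soft}, every run of Algorithm \ref{alg}, with any orders and any choice of maximizers, has the following properties.
\begin{itemize}
\item[(i)] $J(\vp_{k+1})\ge J(\vp_k)$ for all $k$.
\item[(ii)] $J(\vp_k)$ converges to a finite limit.
\item[(iii)] The sequence $(\vp_k)$ has limit points. If $\alpha>0$ or $\gamma>0$, all of them are Nash equilibria.
\end{itemize}
Moreover, for all $\alpha$ and $\gamma$, including $\alpha=\gamma=0$:
\begin{itemize}
\item[(iv)] If the orders are random and, conditionally on the past, each agent goes first with probability at least a fixed $\beta>0$, then almost surely all limit points are Nash equilibria.
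\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:thm}. Drawing each order with a fixed positive probability satisfies the hypothesis of (iv), so the theorem contains \cite[Theorem 3.5]{xu}. Part (iii) is stronger, since it holds for every sequence of orders. For $\alpha=0$ and $r_j=r/n$, Algorithm \ref{alg} is ordinary HATRL with common reward $r$, which can be shifted to be nonnegative. Hence the random order in \cite[Theorem 3]{kuba} is also unnecessary when $\gamma>0$.

\section{Discussions and limitations}\label{sec:disc}

\textbf{Comparison with the earlier argument.} The table shows what replaces each part of the argument in \cite{xu}.

\begin{center}
\begin{tabular}{p{0.52\textwidth}p{0.38\textwidth}}
\toprule
In \cite{xu} & Here\\
\midrule
Lipschitz and continuity lemmas & Continuity of the matrix inverse\\[2pt]
Coupling of trajectories, and a separate estimate for the change of weights & One matrix identity and one Taylor expansion\\[2pt]
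Advantage and surrogate decomposition lemmas & Equation \eqref{eq:diff}\\[2pt]
Trust-region stationarity, removal of the penalty, optimality & Lemma \ref{lem:test} and one limit\\
\bottomrule
\end{tabular}
\end{center}

\textbf{The surrogate is not an upper bound.} Lemma 3.1 of \cite{xu} asserts that $J(\vs)-J(\vp)\le\mathcal L_\vp(\vs)$, and the Nash property is deduced there from this inequality. For a counterexample, take one agent with actions $\{0,1\}$, any $\alpha\ge0$ and any $\gamma>0$. Action $1$ at the initial state $x_0$ leads to a state $x_1$, and every other transition leads to a third, absorbing state. The reward is $2$ for action $1$ at $x_1$, and $1$ otherwise. Let $u,v$ be the probabilities of action $1$ at $x_0,x_1$, and let $b=\nu+1/(1-\gamma)$. Then
\[
J(u,v)=U_\alpha(b+\gamma uv),\qquad
\mathcal L_{(u,v)}(u',v')=\gamma\,\frac{v(u'-u)+u(v'-v)}{(b+\gamma uv)^{\alpha}}.
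\]
Move from $(\eta,\eta)$ to $(1-\eta,1-\eta)$. As $\eta\to0$, the surrogate tends to $0$, while the gain in $J$ tends to $U_\alpha(b+\gamma)-U_\alpha(b)>0$. The asserted inequality therefore fails for all small $\eta$.

The same game shows that $\eta>0$ is needed. At $(0,0)$ the surrogate vanishes identically, so with $\eta=0$ the algorithm could stay at this non-equilibrium forever.

\textbf{The case $\alpha=\gamma=0$.} Here $C_\vp=0$, the updates are exact best responses, and ``almost surely'' cannot be dropped from (iv). Take one state, two agents with actions $\{0,1\}$, $\eta<1/2$ and $r_1=r_2=1+(a^1-\eta)(a^2-\eta)$. If the agents play $1$ with probabilities $u$ and $v$, then $J$ equals $2(u-\eta)(v-\eta)$ plus a constant. Start at $(\eta,\eta)$ and alternate the orders $(2,1)$ and $(1,2)$. Let agent 2 always stay at $\eta$, and let agent 1 alternate between $1-\eta$ and $\eta$. Each agent is indifferent whenever it moves, so this is a valid run. Its limit point $(1-\eta,\eta)$ is not a Nash equilibrium.

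\textbf{Scope.} As in \cite{xu}, the theorem concerns exact updates in a finite, fully observed game, and equilibria of the common objective $J$ within $\Pi$. It does not assert that the policies themselves converge, and it does not cover the sampled algorithms $\alpha$-fair HATRPO and $\alpha$-fair HAPPO.

\section{Conclusion}

The guarantees of Fair HATRL follow from one two-sided bound and one perturbation at a single state. The proof repairs the last step of the original argument and removes the need for random orders whenever $\alpha>0$ or $\gamma>0$. A natural next question is whether the unused half of the penalty can also absorb the estimation errors of the sampled algorithms.

\appendix

\section{Preliminaries}

Pinsker's inequality \cite[Lemma 11.6.1]{cover} states that $\|p-q\|_1^2\le2\KL(p\|q)$ for probability vectors $p,q$. We also use three immediate consequences of the definitions.

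\begin{itemize}
\item[(P1)] Since $V_j^\vp=r_j^\vp+\gamma P_\vp V_j^\vp$, the advantage $A_j^\vp(s,\cdot)$ has mean zero under $\vp(\cdot|s)$. In particular, $F_\vp(\vp)=0$.
\item[(P2)] The series for $G_\vp$ gives $\|G_\vp f\|\le\|f\|/(1-\gamma)$. It also shows that the support of $d_\vp$ is the same for all $\vp\in\Pi$: every joint action has positive probability, so all the matrices $P_\vp$ have the same zero entries.
\item[(P3)] Matrix inversion is continuous, and so is $\KL$ on vectors with entries at least $\eta$. Hence $J(\vp)$, $C_\vp$ and $F_\vp(\vs)$ are continuous in $(\vp,\vs)\in\Pi\times\Pi$. In particular, the maxima in Algorithm \ref{alg} are attained.
\end{itemize}

\section{Proofs for Section 3}

\subsection{Proof of Lemma \ref{lem:bound}}\label{app:bound}

\begin{proof}
Write $g,w_j,\omega,C,K$ for $g_{\vp,\vs},w_j^\vp,\omega_\vp,C_\vp,K(\vp,\vs)$, and let $\delta=\max_s\|\vs(\cdot|s)-\vp(\cdot|s)\|_1$. The divergence $\KL$ is additive over product distributions, so Pinsker's inequality gives $\delta^2\le2K$.

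Let $g_j(s)=\sum_{\vec a}\vs(\vec a|s)A_j^\vp(s,\vec a)$, so that $g=\sum_jw_jg_j$. By (P1) we may replace $\vs$ by $\vs-\vp$ in the sum defining $g_j$. As $0<w_j\le\nu^{-\alpha}$, this gives
\[
\|g_j\|\le\omega\delta,\qquad\|g\|\le n\nu^{-\alpha}\omega\delta.
\]
By the definition of the advantage, $g_j=r_j^\vs-(\mathrm{Id}-\gamma P_\vs)V_j^\vp$. Applying $G_\vs$ yields
\[
V_j^\vs-V_j^\vp=G_\vs\,g_j,\qquad\text{so}\qquad\|V_j^\vs-V_j^\vp\|\le\frac{\omega\delta}{1-\gamma}.
\]
The weight $w_j$ depends only on the context, which transitions preserve. Multiplication by $w_j$ therefore commutes with $G_\vs$, and $\sum_jw_j(V_j^\vs-V_j^\vp)=G_\vs\,g$.

On the support of $\rho_0$ we have $w_j=U_\alpha'(\nu+V_j^\vp)$, and on $[\nu,\infty)$ we have $-\alpha\nu^{-1-\alpha}\le U_\alpha''\le0$. Expand $U_\alpha(\nu+V_j^\vs)$ around $\nu+V_j^\vp$ by Taylor's formula, sum over $j$ and average under $\rho_0$. The linear terms add up to $\rho_0G_\vs\,g=d_\vs\,g$, so
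\begin{equation}\label{eq:taylor}
0\;\le\;d_\vs\,g-\bigl(J(\vs)-J(\vp)\bigr)\;\le\;\frac{n\alpha\,\omega^2\delta^2}{2\nu^{1+\alpha}(1-\gamma)^2}.
\end{equation}
The left inequality is the upper bound of the lemma.

For the lower bound, use $G_\vs-G_\vp=\gamma G_\vs(P_\vs-P_\vp)G_\vp$ and $\|(P_\vs-P_\vp)f\|\le\delta\|f\|$. With (P2), these give
\begin{equation}\label{eq:shift}
|d_\vs\,g-d_\vp\,g|\;\le\;\frac{\gamma\delta\,\|g\|}{(1-\gamma)^2}\;\le\;\frac{n\gamma\,\omega\,\delta^2}{\nu^\alpha(1-\gamma)^2}.
\end{equation}
By \eqref{eq:C}, the right-hand sides of \eqref{eq:taylor} and \eqref{eq:shift} add up to at most $C\delta^2/4\le CK/2$. Therefore
\[
J(\vs)-J(\vp)\ge d_\vp\,g-\tfrac12CK=F_\vp(\vs)+\tfrac12CK.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}\label{app:test}

\begin{proof}
Choose $\vs=(\sigma^i,\vp^{-i})\in\Pi$ with $J(\vs)>J(\vp)$, and let $g=g_{\vp,\vs}$. Lemma \ref{lem:bound} gives $d_\vs\,g>0$, so some state $s$ has $d_\vs(s)>0$ and $g(s)>0$. Hence $\omega_\vp>0$, and $d_\vp(s)>0$ by (P2).

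Let $p=\pi^i(\cdot|s)$ and $p_t=(1-t)p+t\sigma^i(\cdot|s)$ for $t\in(0,1]$. Let $\tau_t\in\Pi^i$ play $p_t$ at $s$ and agree with $\pi^i$ elsewhere. By (P1), $\mathcal L_\vp(\tau_t,\vp^{-i})=t\,d_\vp(s)g(s)$. Since $\log y\le y-1$,
\[
\KL(p\|p_t)\le\sum_a\frac{p(a)^2}{p_t(a)}-1=\sum_a\frac{(p(a)-p_t(a))^2}{p_t(a)}\le\frac{2t^2}{\eta}.
\]
Thus $F_\vp(\tau_t,\vp^{-i})\ge t\,d_\vp(s)g(s)-2C_\vp t^2/\eta$, which is positive for small $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

\begin{proof}
Let $\Delta_k=J(\vp_{k+1})-J(\vp_k)$. Let $\vec h_{k,i}$ be the joint policy just before the turn of agent $i$ in iteration $k$. Each of its components comes from $\vp_k$ or from $\vp_{k+1}$.

\medskip\noindent\textbf{I. Monotonic improvement.}
During iteration $k$, the value of $F_{\vp_k}$ starts at $0$ and never decreases. After the turn of agent $i$, it is at least $F_{\vp_k}(\tau,\vec h_{k,i}^{-i})$ for every $\tau\in\Pi^i$. The lower bound of Lemma \ref{lem:bound} therefore gives both
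\begin{align}
\Delta_k&\ge\tfrac12C_{\vp_k}K(\vp_k,\vp_{k+1})\ge0,\label{eq:step}\\
\Delta_k&\ge F_{\vp_k}(\tau,\vec h_{k,i}^{-i})\qquad\text{for all $i$ and $\tau\in\Pi^i$.}\label{eq:gain}
\end{align}

\medskip\noindent\textbf{II. Convergence of the objective.}
The continuous function $J$ is bounded on the compact set $\Pi$. So the nondecreasing sequence $J(\vp_k)$ converges, and $\Delta_k\to0$.

\medskip\noindent\textbf{III. Limit points, for arbitrary orders.}
Limit points exist by compactness. Suppose that $\alpha>0$ or $\gamma>0$, and that a subsequence of $(\vp_k)$ tends to a point $\vp$ that is not a Nash equilibrium. Take $i$ and $\tau$ from Lemma \ref{lem:test}. As $\omega_\vp>0$, we have $C_{\vp_k}\to C_\vp>0$ along the subsequence, so \eqref{eq:step} forces $K(\vp_k,\vp_{k+1})\to0$ along it. By Pinsker's inequality, $\vp_{k+1}$ tends to $\vp$ as well, and hence so does $\vec h_{k,i}$. Passing to the limit in \eqref{eq:gain} by (P3) gives $0\ge F_\vp(\tau,\vp^{-i})>0$, a contradiction.

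\medskip\noindent\textbf{IV. Limit points, for random orders.}
Let $\Phi(\vp)=\max_i\max_{\tau\in\Pi^i}F_\vp(\tau,\vp^{-i})$. This function is nonnegative by (P1), and continuous by (P3) and compactness. Given the past, fix an agent $i$ attaining the maximum in $\Phi(\vp_k)$. With probability at least $\beta$ it goes first, in which case $\vec h_{k,i}=\vp_k$ and \eqref{eq:gain} gives $\Delta_k\ge\Phi(\vp_k)$. Since $\Delta_k\ge0$ always,
\[
\beta\,\E\sum_k\Phi(\vp_k)\le\E\sum_k\Delta_k\le\max_\Pi J-\min_\Pi J<\infty.
\]
So almost surely $\Phi(\vp_k)\to0$. On this event $\Phi$ vanishes at every limit point, and each of them is a Nash equilibrium by Lemma \ref{lem:test}.
\end{proof}

\end{document}
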